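# Relapse Timing and the Least Tolerance for Safe Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restorative control must carry a bistable system across its separator while irreversible damage stays below a tolerance. In Myers's scalar model with two candidate damage routes, a controller without a sensor needs total tolerance at least the crossing exposure $J_{\rm int}$, while an exact sensor needs arbitrarily little. We ask how much tolerance an imperfect sensor replaces. Assume a $C^2$ drift with finitely many critical points on the barrier, fixed tolerance shares, and a damage drag of size $\varepsilon\to0$. We show that the least total tolerance over all sampled feedback policies is $J_{\rm int}+\varepsilon\Gamma(\theta)+o(\varepsilon/\theta)$. The function $\Gamma$ is explicit, and the sensor enters only through the smallest relapse delay $\theta$ that it can detect. The result covers bounded and Gaussian noise when $\theta$ is bounded and $\varepsilon\ll\theta$. The horizon must be much longer than $\log(\theta/\varepsilon)$ and, for Gaussian noise, much shorter than $(\theta/\varepsilon)^2$. A probe that narrowly misses recovery and times the relapse attains the threshold to this order.

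## I. Introduction

When treatment for chronic myeloid leukemia is withdrawn, the disease either stays controlled or returns. Hähnel et al. [2] describe these outcomes through basins of attraction. Myers [1] turns this picture into a control problem with treatment harm. A drive must carry a bistable output across its separator, and the exposure it generates is split between two routes. Only one route damages the plant, and the controller does not know which.

Two extremes are settled in [1]. Without measurements, the two tolerances must add up to at least the crossing exposure $J_{\rm int}$. With exact continuous measurements, any positive tolerances suffice. We study a question that is not posed there: *how much tolerance can an imperfect sensor replace?*

We answer it when damage exerts a weak drag of size $\varepsilon$. The separator is unstable, so an input that almost reaches it turns a small difference in drag into a visible difference in relapse time. The approach, however, uses nearly all of the tolerance. Balancing these effects gives the least total tolerance

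$$
\begin{aligned}
\Theta^*&=J_{\rm int}+\varepsilon\,\Gamma(\theta)+o(\varepsilon/\theta),\\
\Gamma(\theta)&=\min_{\{i,j\}=\{1,2\}}\left[M_i^--\frac{M_j^+-M_i^-}{e^{\lambda\theta}-1}\right].
\end{aligned}\tag{1}
$$

Here $\lambda$ is the growth rate at the separator and $\theta$ is the smallest relapse delay that the sensor resolves. The constants $M_i^+$ and $M_i^-$ are explicit integrals. They give the extra crossing exposure of candidate $i$ when its route is used first and last, respectively.

Under Assumptions 1–3, with $\theta$ bounded and $\varepsilon/\theta\to0$, our contributions are:

- We compute the first-order crossing cost of a weak drag of either sign that depends on accumulated exposure (Lemma 4).
- We bound the output separation of every safe input below the threshold and construct a matching input above it (Theorem 1). Both directions apply Lemma 4 to a fictitious third output extrapolated from the two real ones.
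- We prove (1) for bounded and Gaussian noise on horizons $T\gg\log(\theta/\varepsilon)$, with $T\ll(\theta/\varepsilon)^2$ in the Gaussian case (Theorem 2). For a fixed Gaussian sensor, the required horizon falls from order $\varepsilon^{-2}$ to $O(\log(1/\varepsilon))$ across the threshold (Corollary 2).

*Related work.* The model and the exposure potential are due to Myers [1]. The separation bound in [1] grows exponentially with time and does not use the tolerance, so the resulting risk bound becomes vacuous on long horizons. Our feedback converse follows [1] and Saligrama [3] in stopping the experiment at the first failure of either candidate. Its Gaussian step quotes a theorem of Smith and Thakurta [4], obtained independently in [5]. Minimizing the cost of an informative input is the subject of active fault diagnosis [6] and least costly identification [7]. Guo and Wang [8] define a least resource level for diagnosis and recovery, similar to $\Theta^*$, and compute it on deterministic acyclic graphs.

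Detecting a weak signal through the time of escape from an unstable state is an established idea in laser physics [9], [10]. Fisher [11] characterizes recovery boundaries through diverging trajectory sensitivities. We do not claim this amplification mechanism as new. Our result is its exact first-order price in tolerance, with a proof that no feedback policy pays less.

## II. Problem formulation

The input is a measurable pair $(v,p)\in[0,v_{\max}]\times[0,1]$ of drive and allocation.

**Assumption 1 (Bistable drift).** The drift $f\in C^2(\mathbb R)$ has exactly three zeros $x_d<s<x_h$, with $f'(x_d)<0$, $\lambda:=f'(s)>0$ and $f'(x_h)<0$. The derivative $f'$ has finitely many zeros in $[x_d,s]$. The barrier level $u_a:=\max_{[x_d,s]}(-f)$ is below $v_{\max}$, and $f(y^+)+v_{\max}\le0$ for some $y^+>x_h$.

**Assumption 2 (Damage rate).** The map $\varphi$ is real-analytic and strictly increasing on $[0,v_{\max}]$, with $\varphi(0)=0$.

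**Assumption 3 (Candidates).** Candidate $\mathcal M_i$ has output $y^{(i)}$ and damage $w_i$, where

$$
\dot y^{(i)}=f(y^{(i)})+v-\varepsilon g_i(w_i),\qquad
\dot w_1=p\varphi(v),\qquad \dot w_2=(1-p)\varphi(v),
$$

$y^{(i)}(0)=x_d$ and $w_i(0)=0$. The fixed maps $g_i:[0,\infty)\to[0,1]$ are continuous and nondecreasing, and vanish exactly at zero. Candidate $i$ fails when $w_i$ reaches $\Theta_i=\pi_i\Theta$, where the shares $\pi_i>0$ are fixed and sum to one.

This is the model of [1] with drag $c_ih_i=\varepsilon g_i$. We have added the $C^2$ condition and the condition on critical points. We continue the equations past failure and write $J_t:=\int_0^t\varphi(v)=w_1(t)+w_2(t)$ for the exposure.

**Definition 1 (Sensors and least tolerance).** Fix a sampling period $\delta t$, a margin $a\in(0,x_h-s)$ and a risk $\alpha\in(0,1/2)$. A policy is a causal measurable function of an independent random seed and the samples $y(k\delta t)+\sigma\xi_k$, $0<k\delta t\le T$. It *succeeds* under $\mathcal M_i$ if $w_i(T)<\Theta_i$ and it withdraws the drive at some $T_w\le T$ with $y^{(i)}(T_w)\ge s+a$.

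- For the *bounded sensor*, the $\xi_k\in[-1,1]$ are arbitrary, and success is required for every noise sequence and seed.
- For the *Gaussian sensor*, the $\xi_k$ are independent standard normal variables, and success is required with probability at least $1-\alpha$.

A total tolerance $\Theta$ is *sufficient* if one policy meets the requirement under both candidates. The *least tolerance* $\Theta^*$ is the infimum of the sufficient values.

Sufficiency is preserved when $\Theta$ or $T$ increases. For small $\varepsilon$, recovery persists after a successful withdrawal [1, Lemma 1].

The *sensor norm* is the supremum norm for the bounded sensor and the Euclidean norm for the Gaussian sensor. For a function $x$ of time, $\|x\|_T$ is this norm of $(x(k\delta t))_{0<k\delta t\le T}$, and $\|x\|_{\mathbb Z}$ uses all $k\in\mathbb Z$. Let $Y$ be a *relapse curve*, that is, a solution of $\dot Y=f(Y)$ decreasing from $Y(-\infty)=s$ to $Y(\infty)=x_d$. A delay $\ell\ge0$ produces the signal

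$$
S(\ell):=\sup_{\tau\in\mathbb R}\big\|Y(\tau+\cdot)-Y(\tau+\ell+\cdot)\big\|_{\mathbb Z}.
$$

**Lemma 1 (Delay signal).** *The supremum is attained. The function $S$ is Lipschitz and strictly increasing, and*

$$
\lim_{\ell\downarrow0}S(\ell)/\ell=c_*:=\sup_\tau\|\dot Y(\tau+\cdot)\|_{\mathbb Z}\in(0,\infty).
$$

*The range of $S$ is $[0,s-x_d)$ for the bounded sensor, where $c_*=u_a$, and $[0,\infty)$ for the Gaussian sensor.*

*Proof.* We use the exponential decay of $\dot Y$ and $\ddot Y=f'(Y)\dot Y$ at both ends. The norm is continuous and $\delta t$-periodic in $\tau$, so it has a maximum. Each entry increases strictly with $\ell$. Minkowski's inequality gives the Lipschitz constant $c_*$, and Taylor's formula gives the limit. With $\tau=-\ell/2$, every entry tends to its upper bound $s-x_d$ as $\ell\to\infty$. ∎

**Definition 2 (Resolution).** Let $\Phi$ be the standard normal distribution function. Put $\bar\sigma=\sigma$ for the bounded sensor, where we require $2\sigma<s-x_d$, and $\bar\sigma=\sigma\Phi^{-1}(1-\alpha)$ for the Gaussian sensor. The *resolution* is the number $\theta>0$ with $S(\theta)=2\bar\sigma$.

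Fix $\lambda_0>0$ and $r_0\in(0,a)$ such that $f'\le-\lambda_0$ within $2r_0$ of $x_d$ and $f'\ge\lambda_0$ within $2r_0$ of $s$. For small $\varepsilon$, all outputs stay in $[x_d-r_0,y^+]$. The letters $c,C$ denote positive constants that may change between lines. Differential inequalities hold almost everywhere.

## III. Exposure under a weak drag

The least exposure per unit of progress against an opposing drift $b$ is

$$
\psi(b):=\min_{b<v\le v_{\max}}\frac{\varphi(v)}{v-b}\quad(0<b<v_{\max}),
\qquad \psi(b):=0\quad(b\le0).
$$

This function is nondecreasing, and $\psi(b)(v-b)\le\varphi(v)$ for every drive. On $(0,v_{\max})$, the reciprocal $1/\psi(b)=\max_{v>0}(v-b)/\varphi(v)$ is convex and strictly decreasing. Hence $\psi$ is locally Lipschitz there and has a positive derivative outside a countable set. It may jump at zero, by $q_0:=\psi(0+)$.

The potential of [1] is $Q(y):=\int_{x_d}^y\psi(-f)$ on $[x_d,s]$, extended by constants outside. It increases strictly on $[x_d,s]$, and $J_{\rm int}=Q(s)$. We need the argument of [1, Lemma 2] in the following form.

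**Lemma 2 (Exposure inequality).** *Let $z$ be absolutely continuous, with $z(t')\le y_1<y_2\le z(t'')$ and $t'<t''$. Suppose $\dot z\le v-b(z)$ whenever $z\in[y_1,y_2]$, where $b<v_{\max}$ is continuous. Then $J_{t''}-J_{t'}\ge\int_{y_1}^{y_2}\psi(b(y))\,dy$.*

*Proof.* Put $\chi=\psi(b)\mathbf 1_{[y_1,y_2]}$. A change of variables gives $\int_{y_1}^{y_2}\chi\,dy=\int_{t'}^{t''}\chi(z)\dot z\,dt$, and $\chi(z)\dot z\le\varphi(v)$. ∎

In particular, either real output needs exposure at least $Q(y_2)-Q(y_1)$ to climb from $y_1$ to $y_2$. Let $I:=[x_d-r_0,s+r_0]$.

**Lemma 3 (Perturbed barrier).** *For continuous $H$ on $I$, as $\mu\downarrow0$,*

$$
\int_I\psi(-f+\mu H)\,dy=J_{\rm int}+\mu\Lambda[H]+o(\mu),
$$

*where*

$$
\Lambda[H]:=\int_{x_d}^s\psi'(-f)H\,dy+\frac{q_0H(x_d)}{|f'(x_d)|}+\frac{q_0H(s)}{\lambda}.
$$

*Proof.* We treat the interior and the two equilibria separately. Fix a small $\varrho>0$. The level sets of $f$ in $[x_d,s]$ are finite, so $\psi'(-f)$ exists almost everywhere. Dominated convergence gives the derivative in $\mu$ of the integral over $[x_d+\varrho,s-\varrho]$. Outside $[x_d-\varrho,s+\varrho]$, the integrand vanishes for small $\mu$.

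Near $s$, define the $C^1$ function $n$ by $n(-f(y))=1/f'(y)$, and put $b_\varrho=-f(s-\varrho)$. For a constant $h$ and small $\mu$,

$$
\int_{s-\varrho}^{s+\varrho}\psi(-f+\mu h)\,dy=\int_0^{b_\varrho+\mu h}\psi(b)\,n(b-\mu h)\,db .
$$

The derivative at $\mu=0$ is $h[\psi(b_\varrho)n(b_\varrho)-\int_0^{b_\varrho}\psi n']$, which tends to $hq_0/\lambda$ as $\varrho\to0$. Since $\psi$ is monotone, we may bound $H$ by its minimum and maximum on this neighborhood. The same substitution shows that $\psi'(-f)$ is integrable near $s$. The argument at $x_d$ is identical. Letting $\varrho\to0$ finishes the proof. ∎

Taking $H$ constant and using monotonicity also gives, for any fixed bounded $H$,

$$
\int_I|\psi(-f+\mu H)-\psi(-f)|\,dy\le C\mu. \tag{2}
$$

A *profile* is a bounded continuous function $G:[0,\infty)\to\mathbb R$ with $G(0)=0$. It describes drag as a function of exposure. Its *cost* is

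$$
M[G]:=\Lambda[G\circ Q]=\int_{x_d}^s\psi'(-f(y))\,G(Q(y))\,dy+\frac{q_0}{\lambda}G(J_{\rm int}). \tag{3}
$$

**Lemma 4 (First-order crossing cost).** *Fix a profile $G$ and a number $\gamma\ne M[G]$. There is $\eta>0$ such that the following hold for small $\mu>0$. In both parts, $z$ is any absolutely continuous function on an interval $[0,t']$ with $z(0)=x_d$.*

*(a) Let $\gamma<M[G]$. If $J_{t'}\le J_{\rm int}+\mu\gamma$ and $\dot z\le f(z)+v-\mu G(J_t)+\mu\eta$, then $z<s+C\mu$ on $[0,t']$.*

*(b) Let $\gamma>M[G]$. There is a drive that vanishes after time $C\log(1/\mu)$ and has total exposure $J_\infty\in[J_{\rm int}-C\mu,\ J_{\rm int}+\mu\gamma)$. Under this drive, $\dot z\ge f(z)+v-\mu G(J_t)-\mu\eta$ implies $Q(z(t))\ge J_t-C\mu$ on $[0,t']$.*

*Proof.* In both parts we show that $J_t$ is close to the potential, which turns the drag into a function of position.

(a) Take $\eta\le1$ and put $\bar G=\sup|G|+1$. Choose $C_1$ with $f\ge\bar G\mu$ on $[s+C_1\mu,s+r_0]$. Suppose $z$ first reaches $s+C_1\mu$ at time $t''$. For $t\le t''$, apply Lemma 2 with $b=-f-\bar G\mu$ on $[0,t]$ and on $[t,t'']$. By (2),

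$$
J_t\ge Q(z(t))-C\mu,\qquad J_{t''}-J_t\ge J_{\rm int}-Q(z(t))-C\mu .
$$

The exposure limit then gives $|J_t-Q(z(t))|\le C\mu$. For small $\mu$, it follows that $\dot z\le f(z)+v-\mu H(z)$ with $H=G\circ Q-2\eta$. The function $\psi(-f+\mu H)$ vanishes on $I\setminus[x_d,s+C_1\mu]$. Lemmas 2 and 3 therefore give

$$
J_{t''}\ge J_{\rm int}+\mu\big(M[G]-2\eta\Lambda[1]\big)+o(\mu).
$$

For small $\eta$, this contradicts the exposure limit.

(b) Let $v^*(b)$ be the largest minimizer in the definition of $\psi(b)$. It is upper semicontinuous, hence measurable. An interior minimizer satisfies $(v-b)\varphi'(v)=\varphi(v)$, and analyticity gives $v\varphi'(v)\le C\varphi(v)$. Thus $v^*(b)-b\ge cb$ for $0<b\le(u_a+v_{\max})/2$. The same bound is immediate when $v^*(b)=v_{\max}$.

Put $H=G\circ Q+3\eta$ and $b(y)=-f(y)+\mu H(y)$. Let $y_\mu$ be the first point above $x_d$ with $b=\mu\eta$. It exists because $b(s+r_0)<0$. On a fixed right neighborhood of $x_d$ we have $b\ge2\mu\eta$, and $|f(y_\mu)|\le C\mu$. Hence $|y_\mu-s|\le C\mu$.

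Define $\zeta$ and the drive by

$$
t=\int_{x_d}^{\zeta(t)}\frac{dy}{v^*(b(y))-b(y)},\qquad v(t)=v^*(b(\zeta(t))),
$$

until $\zeta=y_\mu$. Afterwards set $v=0$ and keep $\zeta$ constant. On $[x_d,y_\mu]$ we have $b\ge\max\{\mu\eta,-f-C\mu\}$, and the zeros of $f$ are simple. The duration is therefore at most $C\int dy/b\le C\log(1/\mu)$.

The exposure is $J_t=\int_{x_d}^{\zeta(t)}\psi(b)\,dy$. By (2), $|J_t-Q(\zeta)|\le C\mu$, so $J_\infty\ge J_{\rm int}-C\mu$. By Lemma 3, $J_\infty<J_{\rm int}+\mu\gamma$ if $\eta$ is small. For small $\mu$ we also have $H(\zeta)\ge G(J_t)+2\eta$. Both before and after withdrawal,

$$
\dot\zeta\le v-b(\zeta)+\mu\eta\le f(\zeta)+v-\mu G(J_t)-\mu\eta .
$$

Scalar comparison gives $z\ge\zeta$, and hence $Q(z)\ge J_t-C\mu$. ∎

From now on $j=3-i$. Using route $i$ first or last gives the profiles and costs

$$
g_i^+(x):=g_i(\min\{x,\pi_iJ_{\rm int}\}),\qquad
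g_i^-(x):=g_i\big((x-\pi_jJ_{\rm int})_+\big),\qquad
M_i^\pm:=M[g_i^\pm].
$$

These are the constants in (1). We have $M_i^+>M_i^-$, because $g_i^+\ge g_i^-$ on $[0,J_{\rm int}]$, with strict inequality on $(0,\pi_jJ_{\rm int})$.

An index with $M_j^+\le M_i^-$ never attains the minimum in (1). Its term is at least $M_i^-\ge M_j^+>M_j^-$, while the other term is below $M_j^-$. The minimum therefore runs over a fixed set of indices with $M_j^+>M_i^-$. It follows that $\Gamma$ increases strictly and that $\theta\Gamma(\theta)$ extends continuously to zero. For bounded $\theta$ and $|\kappa|\le1/2$,

$$
\Gamma(2\theta)-\Gamma(\theta)\ge c/\theta,\qquad
|\Gamma((1+\kappa)\theta)-\Gamma(\theta)|\le C|\kappa|/\theta. \tag{4}
$$

## IV. Relapse delay and output separation

A *probe* is an open-loop input with $w_i(t)\le\Theta_i$ for both $i$ and all $t\ge0$. It is *viable* if these inequalities are strict. Its separation $D:=|y^{(1)}-y^{(2)}|$ satisfies

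$$
|\dot D-AD|\le\varepsilon, \tag{5}
$$

where $A(t)$ is the mean of $f'$ between the two outputs.

In this section $\theta>0$ is a free parameter and $\Theta\le J_{\rm int}+1$. All parameters vary along a sequence with

$$
\theta\text{ bounded},\qquad \mu:=\varepsilon/\theta\to0,\qquad
\mu^2T\to0\ \text{ for the Gaussian sensor}. \tag{6}
$$

For either sensor, $\varepsilon\|1\|_T=o(\theta)$. Passing to subsequences, we may assume that $\theta$ converges. Put $R:=e^{\lambda\theta}$, so that $c\theta\le R-1\le C\theta$.

A small number $r>0$ is fixed before taking the limit. Statements hold far enough along the sequence, and all estimates are uniform over probes. Constants do not depend on $r$ unless written $C_r$.

**Lemma 5 (Contraction away from the separator).** *For $\varrho\in(0,r_0]$, each output spends total time at most $C_\varrho$ in $[x_d+\varrho,s-\varrho]$. If both outputs are at most $s-\varrho$ on $[t',t]$, then*

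$$
D(t)\le C_\varrho\big(D(t')e^{-\lambda_0(t-t')}+\varepsilon\big).
$$

*Proof.* We charge time in the band to exposure. For every $\beta\in(0,v_{\max}]$,

$$
v\le\beta+v_{\max}\varphi(v)/\varphi(\beta). \tag{7}
$$

Let $2\beta$ be the minimum of $-f$ on the band, and let $\chi$ be the indicator of the band. Inside it, $\dot y\le-\beta+C_\varrho\varphi(v)$. Since $\int_0^t\chi(y)\dot y=\int_{x_d}^{y(t)}\chi\ge0$ and exposure is bounded, the time in the band is bounded.

On $[t',t]$, we have $A\le-\lambda_0$ whenever neither output is in the band. The integral of $A$ over any subinterval of length $h$ is thus at most $C_\varrho-\lambda_0h$. Integrating (5) gives the claim. ∎

Fix $r_1\in(0,r_0/4)$ so small that

$$
J_{\rm int}-Q(s-r_1)<Q(s-r_0/4)-Q(s-r_0/2). \tag{8}
$$

Let $t_0$ be the first time that an output reaches $s-r_1$. By Lemma 5, $D\le C\varepsilon$ up to $t_0$. Let $t_1$ be the first later time at which $D=r\theta$ or an output is at distance $r_0$ from $s$. A time that does not occur is infinite.

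We now extrapolate from the two outputs. For a constant $L$, define

$$
d:=\frac{y^{(i)}-y^{(j)}}{R-1},\qquad z_\pm:=y^{(i)}+d\pm Ld^2,\qquad
K_i:=\varepsilon\,\frac{Rg_i(w_i)-g_j(w_j)}{R-1}.
$$

For a linear drift, $y^{(i)}+d$ would be the output of a third candidate with drag $K_i$. The quadratic term uses the instability at $s$ to absorb the nonlinearity.

**Lemma 6 (Extrapolated output).** *There is $L$, independent of $r$, such that before $t_1$,*

$$
\pm\big(\dot z_\pm-f(z_\pm)-v+K_i\big)\ge-Cr\mu .
$$

*Proof.* We expand around $y=y^{(i)}$. We have $\dot d=Ad+\varepsilon(g_j-g_i)/(R-1)$ and $A=f'(y)+O(|d|)$. When $L|d|\le1$,

$$
\begin{aligned}
\dot z_\pm&=f(y)+v-K_i+f'(y)(d\pm2Ld^2)+O(d^2)+O(L\mu|d|),\\
f(z_\pm)&=f(y)+f'(y)(d\pm Ld^2)+O(d^2),
\end{aligned}
$$

with implied constants independent of $L$. The expression in the lemma therefore equals

$$
Lf'(y)d^2+O(d^2)+O(L\mu|d|).
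$$

Choose $L$ so that $L\lambda_0$ exceeds the constant in $O(d^2)$. Between $t_0$ and $t_1$, we have $f'(y)\ge\lambda_0$ and $|d|\le Cr$, which gives the claim for small $r$. Before $t_0$, we have $|d|\le C\mu$, so the whole expression is $O(\mu^2)$. ∎

Define the profiles

$$
G_i:=\lim\frac{\theta}{R-1}\big(Rg_i^--g_j^+\big),
$$

where the limit is uniform. By linearity of $M$,

$$
\bar\gamma:=\min_iM[G_i]=\lim\theta\Gamma(\theta),\qquad
\varepsilon\Gamma(\theta)=\mu\bar\gamma+o(\mu).
$$

Thus $\varepsilon\Gamma(\theta)$ is the first-order crossing cost of the extrapolated output under its most favorable routing. The next two lemmas assume that the tolerance does not cover this cost, meaning that for some fixed $c_0>0$,

$$
\Theta\le J_{\rm int}+\varepsilon\Gamma(\theta)-c_0\mu. \tag{9}
$$

**Lemma 7 (Passage near the separator).** *Under (9), every probe with $t_0<\infty$ has $t_1-t_0\le C\log(1/\mu)$. On $[0,t_1]$,*

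$$
s-\max_iy^{(i)}\ge(1-Cr)\frac{D}{R-1}-C\mu. \tag{10}
$$

*Proof.* We show that $z_-$ cannot cross. Every probe has $w_j\le\min\{J_t,\pi_j\Theta\}$ and $w_i\ge(J_t-\pi_j\Theta)_+$. Since $\Theta\le J_{\rm int}+o(1)$, this gives $K_i\ge\mu G_i(J_t)-o(\mu)$.

Take $\eta$ from Lemma 4(a) for $G_i$ and $\gamma=\bar\gamma-c_0/2$. Let $\hat z$ solve

$$
\dot{\hat z}=f(\hat z)+v-\mu G_i(J_t)+\mu\eta,\qquad \hat z(0)=x_d .
$$

Then $\hat z<s+C\mu$ at all times. For small $r$, Lemma 6 gives

$$
\dot z_-\le f(z_-)+v-\mu G_i(J_t)+\mu\eta/2
$$

before $t_1$, so $z_-\le\hat z$. This holds for both $i$. Choosing at each time the index of the larger output proves (10).

Between $t_0$ and $t_1$, both $z_-$ and $\hat z$ lie within $2r_0$ of $s$. Hence

$$
\tfrac{d}{dt}(\hat z-z_-)\ge\lambda_0(\hat z-z_-)+\mu\eta/2 .
$$

The difference stays in $[0,4r_0]$, which bounds the duration. ∎

**Lemma 8 (Relapse).** *Under (9), both outputs stay below $s+a$, and every probe falls into one of two cases.*

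*(i) Either $t_0=\infty$ or an output equals $s-r_0$ at $t_1$. In this case $\|D\|_T\le\theta(Cr+o(1))$.*

*(ii) At $t_1$, both outputs lie in $(s-r_0,s-cr)$, $D=r\theta$, and $J_{t_1}=J_{\rm int}+o(1)$. Write the larger and smaller outputs at $t_1$ as $Y(\tau+t_1)$ and $Y(\tau+\ell+t_1)$, and put $E(t):=Y(\tau+t)-Y(\tau+\ell+t)$. Then $\|D-E\|_T\le\theta(Cr+o(1))$, and*

$$
E(t)\le\begin{cases}r\theta\,e^{-\lambda_0(t_1-t)},&t\le t_1,\\ C_r\theta\,e^{-\lambda_0(t-t_1)},&t\ge t_1.\end{cases}\tag{11}
$$

*Proof.* We show that too little exposure remains for a second approach to $s$. If $t_0=\infty$, then $D\le C\varepsilon$ and (i) holds. Otherwise $t_1$ is finite by Lemma 7, and (10) excludes an exit at $s+r_0$. On $[t_0,t_1]$ we have $\dot D\ge\lambda_0D-\varepsilon$. Integrating backward, and using the bound before $t_0$, gives

$$
D(t)\le r\theta e^{-\lambda_0(t_1-t)}+C\varepsilon,\qquad 0\le t\le t_1. \tag{12}
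$$

Suppose an output equals $s-r_0$ at $t_1$. For small $r$, both are then below $s-r_0/2$. The remaining exposure is at most $J_{\rm int}-Q(s-r_1)+o(1)$. By (8), neither output can return to $s-r_0/4$. Lemma 5 and (12) give $D\le Cr\theta e^{-\lambda_0|t-t_1|}+C\varepsilon$, which proves (i).

In the remaining case $D(t_1)=r\theta$, and (10) puts both outputs below $s-cr$. Since $D(t_0)\le C\varepsilon$ and $\dot D\le CD+\varepsilon$, we have $t_1-t_0\to\infty$. The time bound in Lemma 5 then forces the outputs to reach $s-o(1)$ before $t_1$. Hence $J_{t_1}\ge J_{\rm int}-o(1)$, and only $o(1)$ exposure remains. The outputs therefore stay below $s-cr/2$ after $t_1$, and Lemma 5 gives

$$
D(t)\le C_r\big(\theta e^{-\lambda_0(t-t_1)}+\varepsilon\big),\qquad t\ge t_1. \tag{13}
$$

The two relapse curves lie in $(s-r_0,s)$ before $t_1$, and they fall below $x_d+r_0$ within time $C_r$ after it. This proves (11).

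Finally, fix a window $[t_1,t_1+h]$. By (7), the integral of $v$ over this window tends to zero. By Gronwall's inequality, each output stays within $o(1)$ of its relapse curve there. Thus $\dot E=(A+o(1))E$. The functions $D/\theta$ and $E/\theta$ both start at $r$, so (5) gives $D-E=o(\theta)$ on the window. With (11)–(13),

$$
\|D-E\|_T\le\theta\big(Cr+C_re^{-\lambda_0h}+o(1)\big).
$$

Letting $h\to\infty$ proves (ii). ∎

**Theorem 1 (Sharp separation threshold).** *Assume (6) and fix $c_0>0$.*

*(a) If $\Theta\le J_{\rm int}+\varepsilon\Gamma(\theta)-c_0\mu$, then no probe brings either output to $s+a$, and every probe has $\|D\|_T\le S(\theta)+o(\theta)$.*

*(b) If $\Theta\ge J_{\rm int}+\varepsilon\Gamma(\theta)+c_0\mu$ and $T/\log(1/\mu)\to\infty$, then some viable probe has $\|D\|_T\ge S(\theta)-o(\theta)$.*

*Proof.* We convert the position at $t_1$ into a delay. In case (ii) of Lemma 8, let $s-x$ be the larger output at $t_1$. The delay is

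$$
\ell=\int_x^{x+r\theta}\frac{du}{|f(s-u)|},
$$

which decreases in $x$ on the relevant range. Put $x_*:=r\theta/(R-1)$. If $x=(1+O(r))x_*$, then $|f(s-u)|=\lambda u(1+O(r))$ in the integral, and

$$
\ell=(1+O(r))\,\lambda^{-1}\log(1+r\theta/x)=(1+O(r))\,\theta. \tag{14}
$$

(a) Lemma 8 gives the first assertion. In case (ii), inequality (10) gives $x\ge(1-Cr)x_*$. By monotonicity and (14), $\ell\le(1+Cr)\theta$. Since $\|E\|_T\le S(\ell)$ and $S$ is Lipschitz,

$$
\|D\|_T\le S(\theta)+\theta(Cr+o(1)).
$$

This also holds in case (i). Letting $r\to0$ proves (a).

(b) Decrease $c_0$ and $\Theta$ so that $\Theta=J_{\rm int}+\varepsilon\Gamma(\theta)+c_0\mu$ and (9) holds with $2\theta$ in place of $\theta$. This is possible by (4). Lemmas 7 and 8 then apply with the parameters $(2\theta,r/2)$, which define the same times $t_0$ and $t_1$. We use Lemma 6 with $\theta$ itself.

Choose $i$ with $M[G_i]=\bar\gamma$. Take the drive of Lemma 4(b) for $G_i$ and $\gamma=\bar\gamma+c_0/2$. Route the first $\pi_jJ_\infty$ units of exposure to $w_j$ and the rest to $w_i$. This probe is viable because $J_\infty<\Theta$. Since $J_\infty\to J_{\rm int}$, it has $K_i=\mu G_i(J_t)+o(\mu)$. For small $r$, Lemmas 6 and 4(b) give

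$$
Q(z_+(t))\ge J_t-C\mu\qquad\text{up to time }t_1. \tag{15}
$$

We use (15) three times. First, $z_+\le s-r_1+C\mu$ before $t_0$, so $J_t<J_\infty$ there. Thus $t_0$ occurs by the withdrawal time, and Lemma 7 gives $t_1\le C\log(1/\mu)$.

Second, $J_{t_1}\ge Q(s-r_1)$, so $z_+(t_1)\ge s-r_1-o(1)$. Both outputs lie within $Cr$ of $z_+$, which excludes case (i).

Third, case (ii) gives $J_{t_1}\to J_{\rm int}$, so $z_+(t_1)\ge s-o(1)$. At that time $y^{(i)}<s$ and $|d|=x_*\ge cr$. For small $r$, this forces $d>0$ and

$$
x\le x_*+Lx_*^2+o(1)\le(1+Cr)x_* .
$$

By monotonicity and (14), $\ell\ge(1-Cr)\theta$.

The undriven system rests at $x_d$ without damage. Postponing the probe by less than $\delta t$ therefore preserves $\ell$ and shifts $\tau$ to a phase that attains $S(\ell)$. By (11) and $T-t_1\to\infty$, the samples of $E$ outside $(0,T]$ have norm at most $\theta(Cr+o(1))$. Hence

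$$
\|D\|_T\ge S(\ell)-\theta(Cr+o(1))\ge S(\theta)-\theta(Cr+o(1)).
$$

Letting $r\to0$ proves (b). ∎

## V. Least tolerance under feedback

We use one external result, on adaptively chosen Gaussian shifts [4, Theorem 1]. Let $X_k=\iota\nu_k+\xi_k$, where $\iota\in\{0,1\}$ and the $\xi_k$ are independent standard normal variables. Suppose each $\nu_k\ge0$ is chosen from earlier observations and an independent seed, always subject to $\sum_k\nu_k^2\le\nu^2$. Then the record can be simulated from one $\mathcal N(\iota\nu,1)$ variable without knowing $\iota$. In particular, its two laws have total variation distance at most $2\Phi(\nu/2)-1$.

**Theorem 2 (Least tolerance).** *Under Assumptions 1–3, let $\theta$ be the resolution of either sensor. Along any sequence of $(\varepsilon,\sigma,T)$ satisfying (6) and $T/\log(1/\mu)\to\infty$,*

$$
\Theta^*=J_{\rm int}+\varepsilon\Gamma(\theta)+o(\varepsilon/\theta).
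$$

*The lower bound on $\Theta^*$ needs only (6).*

*Proof.* We apply Theorem 1 on both sides of the resolution. Fix $\kappa\in(0,1/2)$ and put $\theta_\pm=(1\pm\kappa)\theta$. By Lemma 1,

$$
S(\theta_-)+c_\kappa\theta\le2\bar\sigma\le S(\theta_+)-c_\kappa\theta .
$$

First let $\Theta=J_{\rm int}+\varepsilon\Gamma(\theta_+)+\kappa\mu$. Theorem 1(b) supplies a viable probe with $\|D\|_{T/2}>2\bar\sigma$. Run it until $T/2$, and select the candidate whose predicted samples are closest in the sensor norm. The selection is always correct for the bounded sensor. For the Gaussian sensor it is correct with probability $\Phi(\|D\|_{T/2}/(2\sigma))>1-\alpha$.

Then apply full drive through the route that is harmless for the selected candidate. After a correct selection, damage stays fixed and $\dot y\ge v_{\max}-u_a-\varepsilon$ up to $s+a$. That level is reached at a known time after a bounded duration, and we withdraw there. Thus $\Theta$ is sufficient.

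Next let $\Theta=J_{\rm int}+\varepsilon\Gamma(\theta_-)-\kappa\mu$. By Theorem 1(a), no probe restores either candidate, and the supremum $\bar D$ of $\|D\|_T$ over probes is less than $2\bar\sigma$. Take any policy. Both damage values are determined by its input. Form a stopped policy by setting $v=0$ once either damage value reaches its tolerance, and also after $T$. Every record now generates a probe.

Let $B$ be the event that $w_2$ reaches $\Theta_2$ under the stopped policy. With the same noise and seed, the two policies agree until stopping. Success of the original policy under $\mathcal M_1$ requires $B$, since otherwise its input would be a restoring probe. Under $\mathcal M_2$, the event $B$ implies failure.

For the bounded sensor, report at each sample the midpoint of the two predicted outputs. Since $\bar D<2\sigma$, this record is admissible under both candidates. If it produces $B$, the policy fails under $\mathcal M_2$. If it does not, the policy does not succeed under $\mathcal M_1$.

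For the Gaussian sensor, subtract the predicted $y^{(2)}$ from each sample, divide by $\sigma$, and multiply by the sign of the predicted $y^{(1)}-y^{(2)}$, taken as $+1$ at zero. This causal invertible change gives the quoted experiment with $\nu=\bar D/\sigma$. Writing $P_i$ for the law under $\mathcal M_i$, we obtain

$$
P_1(B)-P_2(B)\le2\Phi\big(\bar D/(2\sigma)\big)-1<1-2\alpha .
$$

Sufficiency would require $P_1(B)\ge1-\alpha$ and $P_2(B)\le\alpha$. Thus $\Theta$ is insufficient for either sensor.

By (4), both tolerances lie within $C\kappa\mu$ of $J_{\rm int}+\varepsilon\Gamma(\theta)$. Letting $\kappa\to0$ completes the proof. ∎

**Corollary 1 (Exchange rate).** *Under the hypotheses of Theorem 2, suppose also that $\sigma\to0$. Then*

$$
J_{\rm int}-\Theta^*\sim\frac{c_*W}{2\lambda}\,\frac{\varepsilon}{\bar\sigma},
\qquad W:=\max_i\,(M_j^+-M_i^-)>0 .
$$

*Proof.* Lemma 1 gives $\theta\sim2\bar\sigma/c_*$, and the formula for $\Gamma$ gives $\theta\Gamma(\theta)\to-W/\lambda$. ∎

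In this regime, halving the noise doubles the tolerance saved.

**Corollary 2 (Jump in the horizon).** *Fix a Gaussian sensor with resolution $\theta$, and let $\Theta=J_{\rm int}+\varepsilon\gamma$ with $\gamma$ fixed. Let $T^*$ be the infimum of the horizons for which $\Theta$ is sufficient. As $\varepsilon\to0$,*

$$
T^*=O(\log(1/\varepsilon))\ \text{ if }\gamma>\Gamma(\theta),\qquad
T^*\asymp\varepsilon^{-2}\ \text{ if }\gamma<\Gamma(\theta).
$$

*Proof.* Two of the bounds follow from Theorem 2 by contradiction. If $\gamma>\Gamma(\theta)$ and $T^*/\log(1/\varepsilon)\to\infty$ along a sequence, apply it with $T=\min\{T^*/2,1/\varepsilon\}$. If $\gamma<\Gamma(\theta)$ and $\varepsilon^2T^*\to0$ along a sequence, apply its lower bound with $T=T^*+1$.

The remaining bound uses the design suggested in [1, Section VI]. Deposit a small fixed damage $w_1>0$ with $p=1$, then wait with $v=0$. During the wait, $\dot D\ge-CD+\varepsilon g_1(w_1)$, so $D\ge c\varepsilon$ after a fixed time. A horizon $C\varepsilon^{-2}$ then allows selection and restoration as in Theorem 2. ∎

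**Remark 1 (Comparison with open-loop control).** Apply Lemma 4(a) with $\mu=\varepsilon$ and $G=g_i^-$. It shows that a probe restoring $\mathcal M_i$ needs $\Theta\ge J_{\rm int}+\varepsilon M_i^--o(\varepsilon)$. Since $\Gamma(\theta)<\min_iM_i^-$, every fixed sensor covered by Theorem 2 gives a strict first-order saving.

## VI. Two bistable instances

Both instances use the drift $f(y)=-y(y-1)(y-3)$ of [1], with $v_{\max}=2$ and equal shares. Here $x_d=0$, $s=1$, $\lambda=2$ and $u_a\approx0.631$. The drift is convex on $(-\infty,1]$, and $-f>0.6$ on $[0.35,0.55]$.

For the first instance, take $\varphi(v)=v^2$ and $g_i(w)=\min\{w,1\}$. Then $\psi(b)=4b$ on $[0,1]$, $Q(y)=6y^2-\frac{16}{3}y^3+y^4$ and $J_{\rm int}=5/3$. Formula (3) gives

$$
M_i^-=4\int_0^1\big(Q-\tfrac56\big)_+\,dy\approx1.1114,\qquad
M_i^+=\tfrac{52}{15}-M_i^-\approx2.3552,
$$

so $\Gamma(\theta)\approx1.1114-1.2438/(e^{2\theta}-1)$.

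A relapse falls from $0.55$ to $0.35$ in time less than $1/3$. A bounded sensor with $\sigma=0.1$ therefore has $\theta<1/3$ and $\Gamma(\theta)<-0.2$. For all small $\varepsilon$, this coarse sensor guarantees restoration at a total tolerance below $J_{\rm int}$, where [1] rules out every common open-loop input. For bounded errors with $\varepsilon\ll\sigma\ll1$, the saving in Corollary 1 is approximately $0.196\,\varepsilon/\sigma$.

For convex drift, extrapolation also gives a certificate that involves no limit.

**Proposition 1 (Finite-parameter certificate).** *Let $f$ be convex on $(-\infty,s]$. Suppose $\beta>0$ and $\bar y\in(x_d,s]$ satisfy $\int_{x_d}^{\bar y}\psi(-f-\beta)\,dy>\Theta$. Then every probe has $D(t)\le\varepsilon(\bar y-x_d)/\beta$ for all $t$.*

*Proof.* We extrapolate from the outputs $y_0\ge y_\varepsilon$ with constant drags $0$ and $\varepsilon$, which enclose both candidates. Put $z=y_0+(\beta/\varepsilon)(y_0-y_\varepsilon)$. While $z\le\bar y$, convexity gives $(\varepsilon+\beta)f(y_0)\le\varepsilon f(z)+\beta f(y_\varepsilon)$, and hence $\dot z\le f(z)+v+\beta$. By Lemma 2, $z$ never reaches $\bar y$. Since $y_0\ge x_d$, the bound follows. ∎

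The second instance is that of [1, Section V], with $\varepsilon=10^{-6}$, $\Theta=0.1$ and

$$
\varphi(v)=\frac{\tanh(25(v-0.4))+\tanh10}{\tanh40+\tanh10}.
$$

For $u=50(v-0.3)\in(0,85]$, we have $\varphi(v)\ge0.99/(1+e^{5-u})$ and $u(1+e^{5-u})\le86$. Thus $\psi(0.3)>0.57$, and the band $[0.35,0.55]$ verifies Proposition 1 with $\beta=0.3$ and $\bar y=0.55$. The pre-failure separation is at most $1.84\times10^{-6}$ at all times. The bound in [1] is $9.03\times10^{-5}$ at $T=2$ and grows exponentially afterwards.

## VII. Discussion

On the horizons of Theorem 2, a sensor whose noise is much larger than the drag replaces only a vanishing fraction of the tolerance. One experiment obtains that saving for both noise models. It follows a nearly cheapest crossing, uses one route before the other, stops just short of recovery, and times the relapse. The order of the routes matters because early damage acts during more of the climb.

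The result is asymptotic, and we give no rate for its remainder. It does not cover noise as small as the drag, bounded errors with $2\sigma\ge s-x_d$, or Gaussian horizons of order $(\theta/\varepsilon)^2$ and longer. The probe relies on a known drift and meters exposure on the scale $\varepsilon/\theta$. Process noise or drift uncertainty on that scale would also move the relapse time, and the least tolerance under such disturbances remains open.
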